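# Exact Convergence Rates of Mirror Descent with Bregman Damping for Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman damping was introduced to keep the states of distributed mirror descent bounded. We determine what it costs in speed on strongly convex resource allocation. Without damping, the decisions converge exponentially. With any positive damping, the error can be of exact order $t^{-2/k}$, where $k$ counts rationally independent Laplacian eigenvalues that the unsaturated agents cannot observe. We prove a matching upper bound for all trajectories under a nonresonance condition, and also under strong damping. On a cycle of $N$ agents with one unsaturated agent, this order is $t^{-4/\varphi(N)}$, where $\varphi$ is Euler's totient. For prime $N$ it is the exact worst-case rate at every positive gain.

## I. INTRODUCTION

Resource allocation is a basic task in multi-agent networks, with economic dispatch as the standard example. Each agent has a private cost and a capacity interval, and together the agents must meet a demand. In continuous-time primal-dual designs, they do so by exchanging local estimates of the price [1], [2].

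Mirror descent [3] handles the local constraints through a dual state, which may grow without bound when a constraint is active. To prevent this, Chen, Li, Xu and Hong [4] proposed mirror descent with Bregman damping (MDBD) and gave an $\mathcal O(1/t)$ bound on the duality gap of its time averages. Their experiments plot the error $\|x(t)-x^\star\|$ of the trajectory itself, for which no rate seems to be known. It is natural to ask how the damping affects this error.

For strongly convex costs, one would expect exponential decay. This holds for primal-dual flows with affine constraints [5], and locally for distributed mirror descent with integral feedback [6]. However, the price estimates in MDBD are coupled by integral action only, without the proportional term used in [1], [2], so they can keep oscillating. Limiting oscillations of projected saddle flows were characterized in [7], [8], and [8] exhibits a limit orbit tangent to a constraint. These works identify the limit sets, whereas we need the speed of approach. Number theory is known to govern the observability of paths and cycles [9], and the decay of a string damped at one point [10]. Both of those problems are linear.

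We therefore study MDBD with a damping gain $\kappa\ge0$, where $\kappa=1$ is the algorithm of [4]. The contributions are as follows.

- For $\kappa=0$, the decisions always converge exponentially. For $\kappa>0$, exponential convergence is guaranteed exactly when an integer $k$, determined by the graph and the unsaturated agents, is zero (Theorems 1 and 2).
- If $k\ge1$, then for every $\kappa>0$ the error has exact order $t^{-2/k}$ on an open set of quadratic programs, under the initialization of [4] (Theorem 2).
- No trajectory is slower if the unobserved modes satisfy a nonresonance condition, or if the gain is large relative to the edge weights (Theorem 3).

Section II collects preliminaries, and Section III states the problem and the algorithm. Section IV proves the rates, Section V computes them on cycles, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

Write $\mathrm i=\sqrt{-1}$ and $[s]^+=\max\{s,0\}$. Let $\mathbf e_i$ be the $i$th unit vector and $1_N$ the all-ones vector. We regard $\mathbb C^N$ as a real Euclidean space with $\langle u,v\rangle=\operatorname{Re}(\bar u^{\rm T}v)$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. In rate statements, $t\to\infty$ and the constants may depend on the trajectory.

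The torus $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$ carries its normalized measure $d\theta$. A *box* $Q$ is a product of arcs. Their normalized lengths $\ell_j\in(0,1]$ are its *sides*, so $|Q|=\prod_j\ell_j$.

### B. Convex analysis

Let $\phi$ be $C^2$ with $\phi''>0$ on a compact interval $\Omega$. The conjugate $\phi^*(y)=\max_{x\in\Omega}\{xy-\phi(x)\}$ is differentiable. Its derivative $\Pi_\Omega^\phi$ is the inverse of $\phi'$, extended by constants outside $\phi'(\Omega)$. This map is Lipschitz, and $x=\Pi_\Omega^\phi(y)$ satisfies
$$(x-x')(\phi'(x)-y)\le0,\qquad\forall x'\in\Omega.\tag{1}$$

### C. Diophantine approximation

Call $\omega\in\mathbb R^k$ *admissible* if its entries are algebraic and linearly independent over $\mathbb Q$. The next lemma is Schmidt's theorem [11, Theorem 2], applied to the subfamilies of the ratios $\omega_j/\omega_{j_0}$, $j\ne j_0$.

**Lemma 1.** For admissible $\omega$ and $\epsilon>0$, there is $c>0$ such that, for all nonzero $q\in\mathbb Z^k$ and all $j_0$,
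$$|q^{\rm T}\omega|\ge c\prod_{j\ne j_0}\max\{1,|q_j|\}^{-1-\epsilon}.$$

We use it through a standard majorant argument (cf. [12], [13]).

**Lemma 2.** For admissible $\omega$ and $\epsilon>0$, there is $\ell_0>0$ such that every box $Q$ with shortest side $\ell\le\ell_0$ and every bounded interval $J$ satisfy
$$\big|\operatorname{meas}\{t\in J:\omega t\in Q\}-|J||Q|\big|\le\epsilon\,(1+|J||Q|).$$

**Proof.** Fix $R\ge1$. The indicator of the $j$th arc lies between two trigonometric polynomials $S_j^-\le S_j^+$ of degree at most $\lceil R/\ell_j\rceil$ whose means are within $\ell_j/R$ of $\ell_j$. These are Selberg's polynomials [12, Ch. 1]. By telescoping, the indicator of $Q$ lies between $F^-$ and $F^+$, where
$$F^+=\prod_jS_j^+,\qquad F^-=F^+-\sum_j(S_j^+-S_j^-)\prod_{l\ne j}S_l^+.$$
Both have mean $(1+\mathcal O(1/R))|Q|$ and $L^1$ norm $\mathcal O(|Q|)$. Hence their Fourier coefficients are $\mathcal O(|Q|)$.

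At most $C_R\ell^{-k}$ frequencies $q^{\rm T}\omega$ occur in $F^\pm(\omega t)$. Apply Lemma 1 with $1/(2k)$ in place of $\epsilon$ and with $j_0$ the index of the shortest side. It shows that these frequencies are separated by at least
$$c_R(|Q|/\ell)^{1+1/(2k)}\ge c_R|Q|\ell^{-1/2}.$$
The nonconstant terms therefore contribute at most
$$C|Q|\sum_{q\neq0}|q^{\rm T}\omega|^{-1}\le C_R\,\ell^{1/2}\log(2/\ell)$$
to $\int_JF^\pm(\omega t)dt$. Choose $R$ large and then $\ell_0$ small. $\square$

## III. FORMULATION AND ALGORITHM

Consider $N$ agents on an undirected graph with Laplacian $L$, who solve
$$\min_{x_i\in\Omega_i}\ \sum_{i=1}^Nf_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^N(x_i-b_i)=0,\tag{2}$$
where each $\Omega_i$ is a compact interval of positive length.

Let $x^\star$ be the solution and $\mu^\star$ the multiplier. Agent $i$ is *marginal*, written $i\in\mathcal M$, if $x_i^\star$ is interior to $\Omega_i$. In that case $f_i'(x_i^\star)+\mu^\star=0$. The other agents are *saturated* and form the set $\mathcal S$. Put $\sigma_i=-1$ if $x_i^\star$ is the right endpoint of $\Omega_i$, and $\sigma_i=1$ otherwise. Define
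$$r_i=\sigma_i\big(f_i'(x_i^\star)+\mu^\star\big).$$

**Assumption 1.**

(i) The functions $f_i$ and the generating functions $\phi_i$ are $C^2$ on $\Omega_i$, with positive second derivatives.

(ii) Problem (2) is feasible, $\mathcal M\ne\emptyset$, and $r_i>0$ for all $i\in\mathcal S$.

(iii) The graph is connected and its edge weights are algebraic numbers.

**Remark 1.** These are well-behaved instances of the problem in [4]. They are smooth and strongly convex, with a unique multiplier and strict complementarity. Condition (iii) covers all connected unweighted graphs.

---

**Algorithm 1** MDBD with gain $\kappa\ge0$

**Initialization:** arbitrary $y(0),\mu(0),\nu(0)\in\mathbb R^N$. In [4], all three are zero.

**Flow:**
$$\begin{aligned}\dot y_i&=-f_i'(x_i)-\mu_i+\kappa\big(\phi_i'(x_i)-y_i\big),\qquad x_i=\Pi_{\Omega_i}^{\phi_i}(y_i),\\ \dot\mu&=x-b-L\nu,\\ \dot\nu&=L\mu.\end{aligned}$$

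---

The vector field is globally Lipschitz, so trajectories are unique and exist for all time. The error is not monotone, and we measure it by
$$E(t)=\sup_{t'\ge t}\|x(t')-x^\star\|.$$

To obtain a compact form, define $\nu^\star$ by $L\nu^\star=x^\star-b$ and $1_N^{\rm T}\nu^\star=1_N^{\rm T}\nu(0)$, and put
$$\psi=(\mu-\mu^\star1_N)+\mathrm i(\nu-\nu^\star),\qquad s_i=\sigma_i\big(y_i-\phi_i'(x_i^\star)\big),\qquad\beta_i=1/\phi_i''(x_i^\star).$$
For $i\in\mathcal S$ let $\xi_i=|x_i-x_i^\star|$, and let $\xi=\sum_{i\in\mathcal S}\xi_i$. Then
$$\dot\psi=\mathrm iL\psi+(x-x^\star),\tag{3}$$
$$\dot s_i=-\kappa s_i-r_i-\sigma_i\operatorname{Re}\psi_i+\mathcal O(\xi_i),\qquad i\in\mathcal S.\tag{4}$$
Moreover, $\xi_i=(\beta_i+o(1))[s_i]^+$ as $[s_i]^+\to0$.

The *hidden subspace* $\mathcal H\subset\mathbb C^N$ is the span of the eigenvectors of $L$ that vanish on $\mathcal M$. Let $P$ and $P_\lambda$ be the orthogonal projections onto $\mathcal H$ and $\mathcal H\cap\ker(L-\lambda I)$. They are real matrices commuting with $L$. Also, $P1_N=0$, and $P\mathbf e_i=0$ for $i\in\mathcal M$. Define
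$$\Lambda_i=\{\lambda:P_\lambda\mathbf e_i\ne0\},\qquad k_i=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\Lambda_i,\qquad k=\max_ik_i.$$
Thus $k$ is the largest number of rationally independent hidden frequencies felt by one agent. The elements of $\Lambda_i$ are positive and algebraic, and $k=0$ exactly when $\mathcal H=\{0\}$.

## IV. MAIN RESULTS

Assumption 1 is in force throughout. We first treat the part of the state that the marginal agents control. Set $\chi=(I-P)\psi$ and $z=(s_{\mathcal M},\chi)$, and note that $1_N^{\rm T}\operatorname{Im}\chi=0$.

**Lemma 3.** For every $\kappa\ge0$, $\psi$ is bounded, $\int_0^\infty\xi\,dt<\infty$, $x\to x^\star$, and $z\to0$. Moreover, there is a Hurwitz matrix $A$ such that, as $s_{\mathcal M}\to0$,
$$\dot z=Az+o(\|s_{\mathcal M}\|)+\mathcal O(\xi).\tag{5}$$

**Proof.** Take the usual mirror descent Lyapunov function
$$V=\sum_i\big(\phi_i^*(y_i)+\phi_i(x_i^\star)-x_i^\star y_i\big)+\tfrac12\|\psi\|^2\ \ge\ \tfrac12\|\psi\|^2.$$
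By (1) and (3),
$$\dot V\le-\sum_i(x_i-x_i^\star)\big(f_i'(x_i)+\mu^\star\big)\le-c\|x-x^\star\|^2-\sum_{i\in\mathcal S}r_i\xi_i.$$
Hence $\psi$ is bounded and $\xi$ is integrable. It follows that $\dot y$ is bounded, so Barbalat's lemma gives $x\to x^\star$. In particular, $s_{\mathcal M}\to0$.

For $i\in\mathcal M$ and small $s_i$, the damping term vanishes. This gives (5), with linear part
$$\dot s_i=-f_i''(x_i^\star)\beta_is_i-\operatorname{Re}\chi_i,\qquad\dot\chi=\mathrm iL\chi+\sum_{i\in\mathcal M}\beta_is_i\mathbf e_i.$$
Along this linear system, $\frac12\sum_{\mathcal M}\beta_is_i^2+\frac12\|\chi\|^2$ has derivative $-\sum_{\mathcal M}f_i''(x_i^\star)\beta_i^2s_i^2$.

Suppose this derivative vanishes identically. Then $\operatorname{Re}(e^{\mathrm iLt}\chi(0))$ vanishes on $\mathcal M$ for all $t$. Each component of $\chi(0)$ with a positive eigenvalue thus lies in $\mathcal H\cap\mathcal H^\perp$ and is zero. The component along $1_N$ has zero real and imaginary parts. By LaSalle's principle, $A$ is Hurwitz. The forcing in (5) tends to zero, so $z\to0$. $\square$

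**Theorem 1.** If $\kappa=0$ or $k=0$, then $E(t)$ decays exponentially along every trajectory.

**Proof.** Let $\kappa=0$. We have $P\dot\psi=\mathrm iLP\psi+\mathcal O(\xi)$, and $L$ is invertible on $\mathcal H$. Hence $\int_0^tP\psi$ is bounded. Since $\chi\to0$, (4) gives $s_i=-r_it+o(t)$ for $i\in\mathcal S$.

If $\kappa>0$ and $k=0$, then $\psi=\chi\to0$, and (4) gives $s_i\to-r_i/\kappa$.

In both cases $\xi=0$ after a finite time, and (5) yields exponential decay. $\square$

From now on, $\kappa>0$ and $k\ge1$. The damping holds $s_i$ at a bounded distance from zero, so a hidden oscillation can pull agent $i$ off its bound. To describe this, let $a(t)=e^{-\mathrm iLt}P\psi(t)\in\mathcal H$ and $B=\kappa I-\mathrm iL$. For $i\in\mathcal S$, define
$$g_i(t)=-\sigma_ie^{-\mathrm iLt}B^{-1}P\mathbf e_i,\qquad\eta_i(a,t)=\langle g_i(t),a\rangle-\frac{r_i}{\kappa},\qquad\delta(a)=\max_{i\in\mathcal S}\,\sup_{t\in\mathbb R}\eta_i(a,t).$$
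We have $\|Bg_i\|\le1$, $\|g_i\|\le1/\kappa$ and $\langle Bu,u\rangle=\kappa\|u\|^2$. In particular, $\eta_i$ and $\delta$ are $1/\kappa$-Lipschitz in $a$. Equation (3) gives
$$\dot a=-\sum_{i\in\mathcal S}\xi_i\,Bg_i(t).\tag{6}$$

If $\delta(a)\le\rho$, then $\rho-\eta_i(a,\cdot)$ is a nonnegative trigonometric sum. Its Fourier coefficients are bounded by its mean, so
$$|(P_\lambda a)_i|\le2|\kappa+\mathrm i\lambda|\,(\rho+r_i/\kappa),\qquad i\in\mathcal S.\tag{7}$$

For fixed $a$, the function $\eta_i$ solves
$$\partial_t\eta_i=-\kappa\eta_i-r_i-\sigma_i\operatorname{Re}(e^{\mathrm iLt}a)_i.$$
By (4) and (6), the difference $\zeta_i=s_i-\eta_i(a(t),t)$ therefore satisfies
$$\dot\zeta_i=-\kappa\zeta_i-\sigma_i\operatorname{Re}\chi_i+\mathcal O(\xi).\tag{8}$$
The linear part of (5) and (8) is block triangular and Hurwitz. Let $W$ be the square root of a strict quadratic Lyapunov function for it, scaled so that $W\ge\|(z,\zeta)\|$. Set
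$$D(t)=[\delta(a(t))]^++W(t).$$

**Lemma 4.** Along every trajectory, $\|x-x^\star\|\le CD$, $D\to0$, and $a(t)$ tends to a point $a_\infty$ with $\delta(a_\infty)\le0$. Moreover, there are $\alpha>0$ and a function $\tau=\tau(\rho)$, tending to zero with $\rho$, with the following property. If $\rho$ is small and $D\le\rho$ on $[t_0,t_1]$, then on this interval
$$\dot W\le-\alpha W+C\xi\quad\text{a.e.},\tag{9}$$
$$W(t)\le e^{-\alpha(t-t_0)}W(t_0)+\tau\max_{[t_0,t]}D,\tag{10}$$
$$\sum_{i\in\mathcal S}\int_{t_0}^{t_1}\big|\xi_i-\beta_i[\eta_i(a(t),t)]^+\big|\,dt\le\tau\Big(W(t_0)+\int_{t_0}^{t_1}\xi\,dt\Big).\tag{11}$$

**Proof.** We have $|s_i|\le D$ on $\mathcal M$ and $[s_i]^+\le D$ on $\mathcal S$, which gives the first bound. By Lemma 3, (6) and (8), $a(t)$ converges and $W\to0$. Almost periodicity gives
$$\sup_t\eta_i(a_\infty,t)=\limsup_{t\to\infty}\eta_i(a_\infty,t)=\limsup_{t\to\infty}s_i(t)\le0.$$
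Thus $\delta(a_\infty)\le0$ and $D\to0$. Inequality (9) follows from (5) and (8).

Let $\mathcal T=\{t\in[t_0,t_1]:\max_i\eta_i(a(t),t)\ge-W(t)\}$. We claim that $\mathcal T$ meets every unit interval in measure $o(1)$ as $\rho\to0$, uniformly over trajectories.

Suppose not. Then there are $\rho_n\to0$ and subintervals of length at most one, starting at times $t'_n$, in which this measure is bounded below. On these subintervals, $a$ varies by $\mathcal O(\rho_n)$. By (7), a subsequence of $e^{\mathrm iLt'_n}a(t'_n)$ converges to some $a'$ with $\delta(a')\le0$. Some $\eta_i(a',\cdot)$ then vanishes on a set of positive measure. This is impossible, since it is analytic and has mean $-r_i/\kappa\ne0$.

Now
$$\xi\le CD\,\mathbf 1_{\mathcal T},\qquad\big|\xi_i-\beta_i[\eta_i(a(t),t)]^+\big|\le o(1)\,\xi_i+CW\,\mathbf 1_{\mathcal T}.$$
Also, (9) gives
$$W(t)\le e^{-\alpha(t-t_0)}W(t_0)+C\int_{t_0}^te^{-\alpha(t-t')}\xi(t')\,dt'.$$
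By the claim, $\int_{\mathcal T}e^{-\alpha|t-t'|}dt'=o(1)$ uniformly in $t$. This proves (10) and, by Fubini's theorem, (11). $\square$

We next follow trajectories near a point $a_0$ with $\delta(a_0)=0$. Let $\mathcal S_0$ be the set of agents with $\sup_t\eta_i(a_0,t)=0$. Suppose that the integer span of the entries of an admissible $\omega\in\mathbb R^k$ contains $\Lambda_i$ for all $i\in\mathcal S_0$. For these agents, $g_i$ and $\eta_i$ become functions of $\theta=\omega t\in\mathbb T^k$, and suprema in $t$ are maxima in $\theta$.

We call $a_0$ *regular* if, in addition, there is $C$ such that every $a$ near $a_0$ with $\delta=\delta(a)>0$ admits $\ell_1,\dots,\ell_k\in(0,1]$ with these properties:

- **(R1)** $C^{-1}\sqrt\delta\le\min_j\ell_j\le C\sqrt\delta$.
- **(R2)** For $i\in\mathcal S_0$, the set $\Gamma_i=\{\theta:\eta_i(a,\theta)\ge-\delta\}$ is covered by at most $C$ boxes with sides $\ell_1,\dots,\ell_k$, and $|\partial\eta_i/\partial\theta_j|\le C\delta/\ell_j$ on $\Gamma_i$.

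The following lemma is the key step. It combines averaging with a descent argument of error-bound type (cf. [14]).

**Lemma 5.** For regular $a_0$, there is $\rho>0$ with the following property. If at some time $t_0$
$$\|a(t_0)-a_0\|<\rho,\qquad W(t_0)<\delta(a(t_0)),\tag{12}$$
then $ct^{-2}\le E(t)\le Ct^{-2/k}$ for large $t$. If one can always take $\max_j\ell_j\le C\sqrt\delta$, then $E(t)\asymp t^{-2/k}$.

**Proof.** Write $a=a(t_0)$, $\delta=\delta(a)$ and $v=\prod_j\ell_j$. By (R1),
$$c\delta^{k/2}\le v\le C\delta^{1/2}.\tag{13}$$
We use a time window of length $T=h/v$, where $h>0$ is small. In Steps 1–3 the constants do not depend on $h$, and $o(1)$ refers to $a\to a_0$ with $h$ fixed.

*Step 1: an averaged potential.* Define
$$G(a')=\frac12\sum_{i\in\mathcal S_0}\beta_i\int\big([\eta_i(a',\theta)]^+\big)^2d\theta,\qquad\nabla G(a')=\sum_{i\in\mathcal S_0}\beta_i\int g_i(\theta)[\eta_i(a',\theta)]^+d\theta.$$
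The set $\Gamma=\bigcup_i\Gamma_i$ has measure $\mathcal O(v)$. By (R2), $[\eta_i(a,\cdot)]^+$ is $C\delta/\ell_j$-Lipschitz in $\theta_j$. Hence an agent attaining $\delta$ has $\eta_i\ge\frac34\delta$ on a box $Q_0$ with sides $c\ell_j$. Therefore
$$G(a)\asymp\delta^2v,\qquad\|\nabla G(a)\|\asymp\delta v.\tag{14}$$
For the lower bound on the gradient, pair it with $a$ and use $\langle g_i,a\rangle\ge r_i/\kappa$ wherever $\eta_i\ge0$.

On the ball $\|a'-a\|\le\kappa\delta/2$, all integrands are supported in $\Gamma$. Thus $\nabla G$ is $Cv$-Lipschitz on this ball.

*Step 2: time averages.* Apply Lemma 2 on $J=[t_0,t_0+T]$. The orbit $\omega t$ spends time at most $Ch$ in $\Gamma$, and it visits $Q_0$ during the second half of $J$. Moreover,
$$\sum_{i\in\mathcal S_0}\beta_i\int_Jg_i(t)[\eta_i(a,t)]^+dt=T\nabla G(a)+o(\delta).\tag{15}$$
To see this, tile the torus by boxes with sides $\asymp\epsilon\ell_j$. Only $\mathcal O(\epsilon^{-k})$ tiles meet $\Gamma$, and their total measure is $\mathcal O(v)$. On each tile $Q$, the integrand is $\mathcal O(\delta)$, it varies by $\mathcal O(\epsilon\delta)$, and the occupation time is $T|Q|+o(1)$. The error in (15) is thus at most $C\epsilon h\delta+o(1)\epsilon^{-k}\delta$, and $\epsilon$ is arbitrary.

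*Step 3: one window.* Let $t_1\in J$ be the largest time such that $m:=\int_{t_0}^{t_1}\xi\,dt\le\kappa\delta/2$ and $W\le2\delta$ on $[t_0,t_1]$. On this interval, $\|a(t)-a\|\le m$ and $D\le4\delta$. By (10),
$$W(t)\le\big(e^{-\alpha(t-t_0)}+o(1)\big)\delta.\tag{16}$$
The functions $[\eta_i(a(t),t)]^+$ and $[\eta_i(a,t)]^+$ differ by at most $m/\kappa$. Both vanish unless $i\in\mathcal S_0$ and $\omega t\in\Gamma$. Thus (11) gives
$$\sum_{i\in\mathcal S}\int_{t_0}^{t_1}\big|\xi_i-\beta_i[\eta_i(a,t)]^+\big|\,dt\le Chm+o(\delta).\tag{17}$$
Since $\int_J[\eta_i(a,t)]^+dt\le Ch\delta$, we get $m\le Ch\delta$. For small $h$, both inequalities defining $t_1$ are then strict, so $t_1=t_0+T$.

By (6), (15) and (17),
$$a(t_1)-a=-TB\nabla G(a)+\mathcal O(h^2\delta).$$
Using Step 1 and fixing $h$ small, we obtain
$$G(a(t_1))\le G(a)-\kappa T\|\nabla G(a)\|^2+Ch^2\delta^2v\le(1-ch)G(a).\tag{18}$$
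By (13), $T\to\infty$ as $a\to a_0$. Hence (16) gives $W(t_1)<\delta/2\le\delta(a(t_1))$.

Finally, $\|x-x^\star\|\le C\delta$ throughout $J$. At the visit to $Q_0$ in the second half of $J$, we have $s_i\ge\frac34\delta-\frac12\delta-o(\delta)$, so $\|x-x^\star\|\ge c\delta$ at that time.

*Step 4: iteration.* Repeat the construction with $t_{n+1}=t_n+T_n$, and write $G_n,\delta_n,v_n$ for the values at $t_n$. By (13) and (14),
$$\delta_n\le CG_n^{2/(k+4)},\qquad T_n\le CG_n^{-k/(k+4)}.$$
By (18), $G_n$ decreases geometrically. The total displacement of $a$ is therefore at most $CG_0^{2/(k+4)}$. For small $\rho$, the trajectory stays where Steps 1–3 apply, and the construction continues forever.

Summing a geometric series gives $t_{n+1}-t_0\le CG_n^{-k/(k+4)}$. Hence $\delta_n\le C(t_{n+1}-t_0)^{-2/k}$, which proves the upper bound.

For $t\in[t_n,t_{n+1}]$ with $n\ge1$, Step 3 gives $E(t)\ge c\delta_{n+1}\ge c\delta_{n-1}/4$. Also $t\ge T_{n-1}$, so $v_{n-1}\ge h/t$. The two lower bounds now follow from $v\le C\delta^{1/2}$ and $v\le C\delta^{k/2}$, respectively. $\square$

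The next theorem shows that the order $t^{-2/k}$ occurs whenever there are hidden modes.

**Theorem 2.** Fix a graph, intervals and generating functions as in Assumption 1, a nonempty set $\mathcal M$ with $k\ge1$, and $\kappa>0$.

(i) There are quadratic costs and demands $b$ satisfying Assumption 1 with marginal set $\mathcal M$, and a trajectory with $\mu(0)=\nu(0)=0$, such that $E(t)\asymp t^{-2/k}$.

(ii) If $\phi_i(x)=x^2/2$, one can also have $y(0)=0$ after translating the intervals. The conclusion then persists under small perturbations of the quadratic costs, the intervals, the demands and the initial state.

**Proof.** (i) Choose $i_0$ with $k_{i_0}=k$, and rationally independent $\lambda_1,\dots,\lambda_k\in\Lambda_{i_0}$. Set
$$u=\sum_jP_{\lambda_j}\mathbf e_{i_0},\qquad a_0=-\mathrm iu,\qquad A_j=\frac{\|P_{\lambda_j}\mathbf e_{i_0}\|^2}{|\kappa+\mathrm i\lambda_j|}>0.$$
Let $x_i^\star$ be an interior point for $i\in\mathcal M$ and the left endpoint otherwise. Take $r_i=0$ on $\mathcal M$, $r_{i_0}=\kappa\sum_jA_j$, and $r_i=2$ for the remaining agents. For small $\epsilon>0$, define
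$$f_i(x)=\tfrac12(x-x_i^\star)^2+r_i(x-x_i^\star),\qquad b=x^\star-(1+\epsilon)Lu.$$
Then $x^\star$ solves (2) with $\mu^\star=0$, and Assumption 1 holds.

Pick an integer $n\ge1$ such that the numbers $\omega_j=\lambda_j/n$ contain $\Lambda_{i_0}$ in their integer span. For suitable phases $\vartheta_j$,
$$\eta_{i_0}(a_0,\theta)=\sum_jA_j\big(\cos(n\theta_j-\vartheta_j)-1\big).$$
Since $\|u\|\le1$, the other saturated agents have $\eta_i(a_0,t)\le-1/\kappa$. Thus $\delta(a_0)=0$ and $\mathcal S_0=\{i_0\}$.

The displayed function has $n^k$ maximizers, all nondegenerate. For $a$ near $a_0$, the function $\eta_{i_0}(a,\cdot)$ is uniformly strongly concave on small balls around them, and is at most $-c$ elsewhere. Each ball contains one critical point, with value at most $\delta$. Hence $\Gamma_{i_0}$ lies within $\mathcal O(\sqrt\delta)$ of these points, where the gradient is $\mathcal O(\sqrt\delta)$. So $a_0$ is regular, with all $\ell_j=\sqrt\delta$.

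With $\mu(0)=\nu(0)=0$, we have $\nu^\star=(1+\epsilon)u$, $a(0)=(1+\epsilon)a_0$ and $\chi(0)=0$. Choose $y(0)$ so that $s_{\mathcal M}(0)=0$ and $\zeta(0)=0$. Then $W(0)=0<\delta(a(0))$, and Lemma 5 applies for small $\epsilon$.

(ii) For $\phi_i(x)=x^2/2$, the flow is unchanged when $x_i$, $y_i$, $b_i$, $\Omega_i$ and the graph of $f_i$ are all translated by $-y_i(0)$.

By strict complementarity, a small perturbation preserves $\mathcal M$ and the signs $\sigma_i$. It changes $r$, $a(0)$, $z(0)$ and $\zeta(0)$ continuously. Rescaling $a_0$ restores $\delta(a_0)=0$ and only multiplies $\eta_{i_0}(a_0,\cdot)$ by a factor close to one. Near $x^\star$, the data enter (3)–(8) only through $r_i$ and $f_i''$. The function $W$ and the constants in Lemmas 4 and 5 can be chosen uniformly as these numbers vary in a small compact neighborhood. The strict inequalities (12) therefore persist. $\square$

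**Remark 2.** In these examples $a_\infty\ne0$, so the price estimates oscillate forever. The convergence of the full state, asserted within the proof of [4, Theorem 1(ii)], thus fails in general. We have not used it.

We now give the matching bound for arbitrary initial states.

**Theorem 3.** Let $\kappa>0$ and $k\ge1$. Every trajectory satisfies $E(t)=\mathcal O(t^{-2/k})$ under either of the following conditions.

(i) $\mathcal H$ has an orthonormal basis of eigenvectors $u_1,\dots,u_k$ that have rationally independent eigenvalues and no zero entry on $\mathcal S$.

(ii) $\kappa\ge3\sqrt N\,\|L\|\,\|r\|/r_{\min}$, where $r_{\min}=\min_{i\in\mathcal S}r_i$.

Under (i), moreover, $E(t)\asymp t^{-2/k}$ on a nonempty open set of initial states, and along every trajectory either $E$ decays exponentially or $E(t)\ge ct^{-2}$.

**Proof.** (i) We first show that every $a_0$ with $\delta(a_0)=0$ is regular. Let $\omega_j$ be the eigenvalue of $u_j$, and write $a=\sum_ja_ju_j$. Then
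$$\eta_i(a,\theta)=\sum_jA_{ij}\cos(\theta_j-\vartheta_{ij})-\frac{r_i}\kappa,\qquad A_{ij}=\frac{|a_j|\,|(u_j)_i|}{|\kappa+\mathrm i\omega_j|}\asymp|a_j|.$$
Take $\ell_j=\min\{1,\sqrt{\delta/|a_j|}\}$, with $\ell_j=1$ if $a_j=0$. Since $a_0\ne0$, (R1) holds. On $\Gamma_i$ we have $A_{ij}(1-\cos(\theta_j-\vartheta_{ij}))\le2\delta$. Hence $\theta_j$ is within $C\ell_j$ of $\vartheta_{ij}$, and
$$|\partial\eta_i/\partial\theta_j|\le C|a_j|\ell_j\le C\delta/\ell_j.$$
This is (R2).

If $W(t)<\delta(a(t))$ at arbitrarily large times, then $\delta(a_\infty)=0$, and Lemma 5 applies with $a_0=a_\infty$. Otherwise $D\le2W$ eventually. In that case (10) gives, for large $t$,
$$\sup_{t'\ge t+1}W(t')\le(e^{-\alpha}+2\tau)\sup_{t'\ge t}W(t'),$$
so the convergence is exponential.

Finally, choose $a_0$ with $\delta(a_0)=0$ and all coordinates in the basis $(u_j)$ nonzero. Then all $\ell_j\asymp\sqrt\delta$, and (12) at $t_0=0$ defines the required open set.

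(ii) We first show that, for large $t$,
$$m(t):=\int_t^\infty\xi\,dt'\le CD(t).\tag{19}$$
As in the relaxation method for linear inequalities [15], we compare $a$ with a strictly feasible point.

Since $\kappa\ge\|L\|$, (7) gives $\|a_\infty\|\le\sqrt{8N}\,\|r\|$. Thus $\|L\|\|a(t_0)\|\le0.95\,\kappa r_{\min}$ for large $t_0$. Take a small $d>D(t_0)$ and set
$$p=\Big(1-\frac{100\kappa d}{r_{\min}}\Big)a(t_0),\qquad R=\frac{96\kappa^2d}{\|L\|}.$$
Then $\delta(p)\le-99d$ and $\|a(t_0)-p\|<R$.

Consider the maximal interval starting at $t_0$ on which $\|a-p\|\le R$ and $W\le2d$. On it, $\xi_i>0$ implies $\eta_i(a(t),t)>-2d$, and hence
$$\langle Bg_i,a-p\rangle\ge\kappa\big(\eta_i(a,t)-\eta_i(p,t)\big)-\|L\|R/\kappa\ge\kappa d.$$
By (6), $\frac12\frac{d}{dt}\|a-p\|^2\le-\kappa d\,\xi$. Also $D\le Cd$ on this interval, so (10) gives $W\le(1+o(1))d$ as $d\to0$. The interval is therefore unbounded, and $m(t_0)\le R^2/(2\kappa d)=Cd$. Letting $d\downarrow D(t_0)$ proves (19).

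Put $U=W+(C+1)m$, with $C$ from (9). For large $t$,
$$\dot U\le-\alpha W-\xi,\qquad U\asymp D,$$
where we used (19) and $\delta(a(t))\le\|a(t)-a_\infty\|/\kappa\le m(t)/\kappa$. We may assume that $U$ stays positive.

We claim that, for a fixed $\epsilon>0$ and all large $t$, the function $U$ falls by at least $\epsilon U_0$ on $J=[t,t+U_0^{-k/2}]$, where $U_0=U(t)$.

Suppose not. Then $\int_J\xi\le\epsilon U_0$ and $\int_JW\le\epsilon U_0/\alpha$. Since $m$ is nonincreasing, $W\ge W(t)-\epsilon U_0$ on $J$. As $|J|\ge1$, this gives $W(t)\le C\epsilon U_0$, and so $\delta(a(t))\ge cU_0$ for small $\epsilon$.

Let agent $i$ attain $\delta(a(t))$. Regard $\eta_i(a(t),\cdot)$ as a function on $\mathbb T^{k_i}$, using an admissible vector whose integer span contains $\Lambda_i$. Its second derivatives are bounded, so it exceeds $cU_0/2$ on a cube of side $c'\sqrt{U_0}$ around a maximizer. Since $k_i\le k$, Lemma 2 provides a set $J'\subset J$, of a fixed positive measure, on which the orbit lies in this cube.

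On $J'$ we have $s_i\ge cU_0/2-\epsilon U_0/\kappa-W$. Therefore
$$\epsilon U_0\ge\int_{J'}\xi_i\ge c''U_0-C\epsilon U_0,$$
which is false for small $\epsilon$. This proves the claim. Summing the lengths of successive windows as in Lemma 5 gives $U(t)=\mathcal O(t^{-2/k})$. Since $E\le CU$, the proof is complete. $\square$

**Remark 3.** For $\kappa\ge\|L\|$, the problems in Theorem 2 have $\|u\|^2/\sqrt2\le r_i\le2$ on $\mathcal S$. They thus satisfy condition (ii) when $\kappa$ is large. They also satisfy it at $\kappa=1$ when all edge weights are multiplied by a small rational number. In this regime, the exponent $2/k$ is exact on every graph with hidden modes.

**Remark 4.** The slow decay comes from short, rare excursions of saturated agents, and there are two simple remedies.

First, Lemma 3 and (9) show that $\|x-x^\star\|$ is integrable. The time average of $x$ therefore has error $\mathcal O(1/t)$, which beats the worst case of the trajectory when $k>2$.

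Second, one can add $-L\mu$ to $\dot\mu$, as in [1], [2]. The quadratic function in Lemma 3, with $\psi$ in place of $\chi$, then also dissipates $\mu^{\rm T}L\mu$. Zero dissipation forces $\operatorname{Re}\psi=0$ and then $\psi=0$. The proofs of Lemma 3 and Theorem 1 apply with $P=0$, giving exponential convergence with bounded states.

## V. EXAMPLES

We compute $k$ for the cycle, which is the network used in [4]. Take $N\ge3$ agents labeled $0,\dots,N-1$, with unit weights, and let $\mathcal M=\{0\}$. A single marginal agent is not exceptional. There can be at most one whenever the ranges $f_i'(\Omega_i)$ are disjoint, as they are for nearly linear costs with distinct slopes.

The hidden eigenvectors and their eigenvalues are
$$\Big(\sin\frac{2\pi ji}{N}\Big)_{i=0}^{N-1},\qquad\lambda_j=2-2\cos\frac{2\pi j}N,\qquad1\le j<N/2.$$
None of these vectors vanishes at agent $1$, so $k=k_1$. The $\lambda_j$ sum to $N$ for odd $N$ and to $N-2$ for even $N$. Their rational span therefore contains $1$ and every $\cos(2\pi j/N)$. It is the field $\mathbb Q(\cos(2\pi/N))$, whose degree is $\varphi(N)/2$. Hence $k=\varphi(N)/2$, and the trajectories of Theorem 2 satisfy
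$$E(t)\asymp t^{-4/\varphi(N)}.$$

If $N$ is prime, then $k=(N-1)/2=\dim\mathcal H$. The $\lambda_j$ are thus rationally independent, and no listed eigenvector vanishes at a saturated agent. By Theorem 3(i), $t^{-4/(N-1)}$ is the exact worst-case rate over initial states. This holds for every such problem, every choice of generating functions in Assumption 1, and every $\kappa>0$.

**TABLE I.** Exact order of $E(t)$ in Theorem 2 on cycles. For $\kappa=0$, the decay is exponential in every column.

| $N$ | 5 | 6 | 7 | 10 | 11 | 12 | 13 | 101 |
|---|---|---|---|---|---|---|---|---|
| $\kappa>0$ | $t^{-1}$ | $t^{-2}$ | $t^{-2/3}$ | $t^{-1}$ | $t^{-2/5}$ | $t^{-1}$ | $t^{-1/3}$ | $t^{-1/25}$ |

The exponent is not monotone in the network size. It is also sensitive to the active set. A cycle is observable from any two adjacent nodes [9], so two adjacent marginal agents give $k=0$ and restore exponential convergence.

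## VI. CONCLUSIONS

We studied the effect of Bregman damping on the speed of distributed mirror descent for resource allocation with scalar decisions. The damping bounds the dual states, but it leaves saturated agents exposed to price oscillations that no marginal agent observes. Exponential convergence can then be replaced by the exact order $t^{-2/k}$, on every graph with hidden modes and at every positive gain. We proved that this order is the worst possible under nonresonance or strong damping. The upper bound for all trajectories remains open when neither condition of Theorem 3 holds.

## REFERENCES

[1] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, vol. 74, 2016.

[2] X. Zeng, P. Yi, Y. Hong, and L. Xie, "Distributed continuous-time algorithms for nonsmooth extended monotropic optimization problems," *SIAM J. Control Optim.*, vol. 56, 2018.

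[3] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[4] G. Chen, W. Li, G. Xu, and Y. Hong, "Distributed mirror descent algorithm with Bregman damping for nonsmooth constrained optimization," arXiv:2108.12136, 2021.

[5] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[6] Y. Sun and S. Shahrampour, "Linear convergence of distributed mirror descent with integral feedback for strongly convex problems," arXiv:2011.12233, 2020.

[7] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics," Parts I and II, *IEEE Trans. Autom. Control*, vol. 66, 2021.

[8] A. Hauswirth, L. Ortmann, S. Bolognani, and F. Dörfler, "Limit behavior and the role of augmentation in projected saddle flows for convex optimization," arXiv:2010.09496, 2020.

[9] G. Parlangeli and G. Notarstefano, "On the reachability and observability of path and cycle graphs," *IEEE Trans. Autom. Control*, vol. 57, 2012.

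[10] S. Jaffard, M. Tucsnak, and E. Zuazua, "Singular internal stabilization of the wave equation," *J. Differential Equations*, vol. 145, 1998.

[11] W. M. Schmidt, "Simultaneous approximation to algebraic numbers by rationals," *Acta Math.*, vol. 125, 1970.

[12] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

[13] J. T. Barton, H. L. Montgomery, and J. D. Vaaler, "Note on a Diophantine inequality in several variables," *Proc. Amer. Math. Soc.*, vol. 129, 2001.

[14] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, "From error bounds to the complexity of first-order descent methods for convex functions," *Math. Program.*, vol. 165, 2017.

[15] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, 1954.
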